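# Threshold Limits of Adaptive Event-Triggered Control with a Constant Triggering Matrix under State Delays, Actuator Saturation and Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive event-triggered model predictive control (MPC) scheme of Zhong, Lu, Zhang and Bao co-designs a feedback gain and a triggering matrix for a prescribed threshold $\theta\in(0,1)$. This paper asks how large $\theta$ can be for a saturated plant with a full-row-rank disturbance matrix. Suppose that a frozen plant, with its delays lifted, has spectral radius $\rho>1$, Mahler measure $M$ and input rank $m$. Their linear matrix inequality (LMI) then forces $\sqrt\theta<2-\rho$. Other designs face the limit $\theta^\star=\min\{\rho^{-2},M^{-2/m}\}$.

Above $\theta^\star$, if early transmissions are allowed, a disturbance that is exponentially small in the trigger's memory $T$ makes the sample-and-hold loop diverge for large $T$. This holds for every constant triggering matrix and every locally exponentially stabilizing controller that vanishes at the origin. Below $\theta^\star$, a linear feedback of the state history tolerates disturbances of the optimal order $T^{-1/2}$ for stabilizable time-invariant plants. This design needs a rank condition that is automatic for a single input. Without early transmissions, we prove exponential fragility at the sharp threshold for a class of delay-free parameter-varying plants, and above $4/(a^2-1)$ for scalar plants with pole $a>1$.

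**Keywords:** adaptive event-triggering mechanism; fundamental limitations; Mahler measure; state delays; actuator saturation

## 1 Introduction

An event-triggered mechanism (ETM) saves communication by holding the control input until the sampling error becomes too large. A static ETM compares the error with a fixed fraction of the state [2]. An adaptive, or dynamic, ETM stores the unused part of this allowance in an internal variable and spends it later [3, 4]. In both cases a larger threshold $\theta$ relaxes the triggering test.

Co-design chooses the controller and the triggering matrix together. Zhong et al. [1] do this for linear parameter-varying (LPV) systems with state delays, saturation and disturbances, taking $\theta$ as given. Later co-design methods include [5, 6]. Such methods replace the sampling error by an arbitrary signal that obeys a quadratic bound, as does the small-gain analysis in [7]. This step is known to be conservative in general [8].

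The closest converse results come from quantized control. Elia and Mitter [9] and Fu and Xie [10] showed that the largest sector error allowing quadratic stabilization of a single-input plant is $1/M$. Here $M$ is the product of the moduli of the unstable eigenvalues. Qiu, Gu and Chen [11] obtained a multi-input counterpart. Data-rate limits for event-triggered control [12] concern a different resource.

The sector results do not settle our question, for two reasons: 1) the error of a zero-order hold (ZOH) is determined by the trajectory and cannot be chosen freely; 2) the sector limit does not bind a static ETM, which works for every $\theta<1$ on controllable plants (Remark 2).

This paper shows that the internal variable turns the limit into a property of ZOH trajectories. The contributions are as follows.

- The LMI of [1] is shown to require $\sqrt\theta<2-\rho$, whatever the input matrix.
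- For $\theta>\theta^\star$, with early transmissions allowed, an exponentially small disturbance is constructed that inflates the internal variable until the saturated plant escapes. The triggering matrix is any constant one. The controller may be nonlinear or predictive, provided that it vanishes at the origin and is locally exponentially stabilizing.
- Early transmissions are shown to be unnecessary for two classes of delay-free plants.
- For $\theta<\theta^\star$, a design with optimal-order tolerance is given for stabilizable time-invariant plants under a rank condition. For these plants, with early transmissions allowed, treating the ZOH error as arbitrary therefore loses nothing in the critical threshold.

Section 2 states the model and the questions. Section 3 proves the limits and gives the matching design. Section 4 evaluates them on examples.

*Notation:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. For $P\ge0$, $\|x\|_P^2=x^*Px$. The spectral radius is $\rho(\cdot)$, the pseudoinverse is $(\cdot)^+$, and $\mathrm{Co}$ is the convex hull. An asterisk block in a matrix is determined by symmetry.

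## 2 Preliminaries and Problem Formulations

We first describe the plant and the trigger, and then define the disturbance tolerance by which designs are compared.

### 2.1 Disturbed LPV dynamics with delays and saturation

Consider the plant of [1],

$$x_{k+1}=A(k)x_k+\sum_{i=1}^{l}\tilde A_i(k)x_{k-\tau_i}+B(k)\sigma(u_k)+D\omega_k,\qquad |\omega_k|\le d. \tag{1}$$

Here $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, and $\sigma$ clips each component to $[-u_{\rm sat},u_{\rm sat}]$. The tuple $[A(k),\tilde A_1(k),\dots,\tilde A_l(k),B(k)]$ varies arbitrarily in a polytope $\mathcal D$.

Let $\tau$ be the largest delay, with $\tau=0$ for a delay-free plant. The lifted state $z_k=[x_k^\top,\dots,x_{k-\tau}^\top]^\top\in\mathbb R^N$ satisfies

$$z_{k+1}=\mathcal A(k)z_k+\mathcal B(k)\sigma(u_k)+\mathcal E\omega_k. \tag{2}$$

We make two standing assumptions. First, $D$ has full row rank, as in the example of [1]. Second, we fix a point of $\mathcal D$, called the *frozen plant*, whose lifted pair $(\mathcal A,\mathcal B)$ has $\rho:=\rho(\mathcal A)>1$ and $m:=\operatorname{rank}\mathcal B\ge1$. Counting eigenvalues with multiplicity, define

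$$M=\prod_i\max\{1,|\lambda_i(\mathcal A)|\},\qquad \theta^\star=\min\{\rho^{-2},\,M^{-2/m}\}. \tag{3}$$

### 2.2 Adaptive event-triggered mechanism

Time $0$ is an event. The input is recomputed at events and held at all other times, which we call *silent*. Let $\hat z_k$ be the state at the latest event up to and including time $k$, and put $e_k=\hat z_k-z_k$. For a constant matrix $\Phi\ge0$, the internal variable, or *reserve*, evolves as

$$\beta_{k+1}=\mu\beta_k-q_k,\qquad q_k=\|e_k\|_\Phi^2-\theta\|z_k\|_\Phi^2,\qquad\beta_0\ge0. \tag{4}$$

The triggering test at time $k\ge1$ is

$$\varepsilon\left(\|\hat z_{k-1}-z_k\|_\Phi^2-\theta\|z_k\|_\Phi^2\right)>\beta_k, \tag{5}$$

where $0<\mu<1$, $0<\theta<1$ and $\varepsilon\ge1/\mu$. The test in [1] corresponds to a matrix $\Phi$ that weights only the block $x_k$.

**Definition 1.** An execution is *admissible* if an event occurs whenever (5) holds. It is *exact* if, after time $0$, events occur precisely when (5) holds.

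By induction, every admissible execution satisfies

$$q_k\le\beta_k/\varepsilon,\qquad\beta_k\ge0. \tag{6}$$

We define the *memory* of the trigger as $T=1/(\varepsilon(1-\mu))$. It is the steady-state gain from $-q_k$ to the extra allowance $\beta_k/\varepsilon$. The static ETM is the limit $\varepsilon\to\infty$, in which $T\to0$. For integers $h\ge0$,

$$\mu^h\ge1-\frac{h}{\varepsilon T}\ge1-\frac hT. \tag{7}$$

**Remark 1.** An admissible execution may transmit early, for example after a time-out. The Lyapunov analysis in [1] uses the trigger only through (4) and (6), so it does not distinguish admissible executions from exact ones.

### 2.3 Controllers and disturbance tolerance

A *controller* is any causal rule for choosing the input at events. It may have memory, solve an optimization problem, and depend on $\mu$ and $\varepsilon$. We use two conditions.

- **(C1)** At an event with $z_k=0$, the controller selects $u_k=0$.
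- **(C2)** There are $r_0>0$, $C_0\ge1$ and $\lambda_0\in(0,1)$, independent of $\mu$ and $\varepsilon$, with the following property for the frozen plant. If $|z_k|\le r_0$, and from time $k$ on every step is an event and $\omega=0$, then $|z_{k+j}|\le C_0\lambda_0^j|z_k|$ for all $j\ge0$.

Both hold for $u=F\hat z$ whenever $\rho(\mathcal A+\mathcal BF)<1$.

**Definition 2.** The tolerance $d_{\rm adm}$ is the supremum of those $d$ for which every admissible execution from $z_0=0$, $\beta_0=0$ is bounded, for all parameter sequences in $\mathcal D$ and all $|\omega_k|\le d$. It is zero if there is no such $d$. The tolerance $d_{\rm ex}\ge d_{\rm adm}$ is defined in the same way for exact executions.

### 2.4 Problem formulations

We consider three questions.

1. Which thresholds can the LMI of [1] accept?
2. Beyond which threshold does no choice of controller and constant $\Phi$ preserve a useful tolerance as $T$ grows?
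3. Can a design reach that threshold, and with what tolerance?

Section 3.1 treats the first question, Sections 3.2–3.4 the second, and Section 3.5 the third.

## 3 Threshold Limits and a Matching Design

Below, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the plant, $\theta$ and $\Phi$, and on the constants in (C2) when it is assumed. They never depend on $\mu$, $\varepsilon$ or $d$.

### 3.1 Limit of the existing LMI

For a single delay, condition (25) of [1] requires at each vertex

$$\begin{bmatrix}\Theta_1&*\\ \Theta_2&\Theta_3\end{bmatrix}\ge0,\qquad 
\Theta_2=\begin{bmatrix}AW+B\mathscr N&\tilde A_1W_\tau&B\mathscr N&\gamma D\\ W&0&0&0\\ Q^{1/2}W&0&0&0\\ R^{1/2}\mathscr N&0&R^{1/2}\mathscr N&0\\ \sqrt\theta\,W&0&0&0\end{bmatrix}, \tag{8}$$

where

$$\Theta_1=\operatorname{blkdiag}\{W+W^\top-Y_1,\ W_\tau+W_\tau^\top-Y_2,\ W+W^\top-Y_3,\ \varphi\gamma I\},$$

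$$\Theta_3=\operatorname{blkdiag}\{Y_1,Y_2,\gamma I,\gamma I,Y_3\}.$$

Here $Y_1,Y_2,Y_3,Q,R>0$ and $\gamma,\varphi>0$, and $\mathscr N$ contains the gain variables. Since (8) is affine in the plant matrices, it then holds throughout $\mathcal D$. The next lemma shows the price of using the same slack matrix $W$ for $Y_1$ and $Y_3$.

**Lemma 1.** If (8) holds, then $\rho(A+\zeta\tilde A_1)<2-\sqrt\theta$ for every complex $\zeta$ with $|\zeta|\le1$. In particular, $\sqrt\theta<2-\rho$.

*Proof.* Since $\Theta_1\ge0$, the matrices $W$ and $W_\tau$ are invertible. Given $x$ and $y$, put $\xi_1=W^{-1}x$ and $\xi_2=W_\tau^{-1}y$. Evaluate $\Theta_2^\top\Theta_3^{-1}\Theta_2\le\Theta_1$ at $(\xi_1,\xi_2,-\xi_1,0)$. All terms containing $\mathscr N$ cancel, leaving

$$\begin{aligned}&\|Ax+\tilde A_1y\|_{Y_1^{-1}}^2+\|x\|_{Y_2^{-1}}^2+\gamma^{-1}\|x\|_Q^2+\theta\|x\|_{Y_3^{-1}}^2\\&\qquad\le4\xi_1^\top x-\|\xi_1\|_{Y_1}^2-\|\xi_1\|_{Y_3}^2+2\xi_2^\top y-\|\xi_2\|_{Y_2}^2 .\end{aligned}$$

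Write $4=2(2-\sqrt\theta)+2\sqrt\theta$ and apply $2\xi^\top w-\|\xi\|_Y^2\le\|w\|_{Y^{-1}}^2$ three times. This gives

$$\|Ax+\tilde A_1y\|_{Y_1^{-1}}^2+\|x\|_{Y_2^{-1}}^2-\|y\|_{Y_2^{-1}}^2+\gamma^{-1}\|x\|_Q^2\le(2-\sqrt\theta)^2\|x\|_{Y_1^{-1}}^2.$$

This inequality between real quadratic forms extends to complex vectors. Taking $y=\zeta x$, with $x$ an eigenvector of $A+\zeta\tilde A_1$, proves the first claim. An eigenvalue $\lambda$ of $\mathcal A$ with $|\lambda|=\rho>1$ is an eigenvalue of $A+\lambda^{-\tau}\tilde A_1$, which proves the second. ∎

### 3.2 A direction in which the reserve grows

Let $\mathcal U$ be the real invariant subspace of $\mathcal A$ for the eigenvalues of modulus greater than one. Let $\mathcal A_+$ be the restriction of $\mathcal A$ to $\mathcal U$, so that $|\det\mathcal A_+|=M$. Define

$$S(v)=\sum_{j\ge1}\|\mathcal A_+^{-j}v\|_\Phi^2\quad(v\in\mathcal U),\qquad G_J(z)=\min\sum_{j=0}^{J-1}\|z_j\|_\Phi^2\quad(z\in\mathbb R^N).$$

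The minimum is over unconstrained inputs, with $z_0=z$ and $z_{j+1}=\mathcal Az_j+\mathcal Bu_j$. By dynamic programming, each $G_J$ is a nonnegative quadratic form, $G_0=0$, and there are matrices $L_J$ such that

$$G_{J+1}(z)=\|z\|_\Phi^2+G_J(\mathcal Az+\mathcal BL_Jz). \tag{9}$$

These forms have a direct meaning when the factor $\mu$ is ignored. Drifting silently from near the origin to $v$, with $\hat z=0$, withdraws $(1-\theta)S(v)$ from the reserve. Transmitting at the next $J$ steps deposits at least $\theta G_J(v)$, whatever the controller does. Comparing a past and a future Gramian in this way is in the spirit of Glover's work on robust stabilization [13].

**Lemma 2.** If $S$ is positive definite on $\mathcal U$ and $\theta>\theta^\star$, then there are $J\ge1$ and a unit vector $v\in\mathcal U$ with

$$\theta G_J(v)>(1-\theta)S(v).$$

*Proof.* Suppose not. The forms $P_J=S+G_J$ on $\mathcal U$ then satisfy

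$$S\le P_J\le S/\theta\qquad(J\ge0). \tag{10}$$

Since $S(\mathcal Av)=S(v)+\|v\|_\Phi^2$, equation (9) gives

$$P_{J+1}(v)=S(\mathcal Av)+G_J(\mathcal Av+\mathcal BL_Jv). \tag{11}$$

For $J=0$ we obtain $S(\mathcal Av)=P_1(v)\le S(v)/\theta$. Hence $\theta\rho^2\le1$.

For general $J$, (10) and (11) give

$$P_J(\mathcal Av)\le S(\mathcal Av)/\theta\le P_{J+1}(v)/\theta\qquad(v\in\mathcal U).$$

Moreover, $P_J(\mathcal Av)=P_{J+1}(v)$ on $\mathcal U\cap\ker(\mathcal BL_J)$, which has codimension at most $m$ in $\mathcal U$. Consider the eigenvalues of the form $v\mapsto P_J(\mathcal Av)$ relative to $P_{J+1}$. All are at most $1/\theta$, and by the Courant–Fischer theorem at most $m$ of them exceed one. Taking determinants in a fixed basis of $\mathcal U$ yields

$$M^2\det P_J\le\theta^{-m}\det P_{J+1}.$$

Multiplying these inequalities and using (10), we find

$$(\theta^mM^2)^J\le\frac{\det P_J}{\det P_0}\le\theta^{-\dim\mathcal U}\qquad\text{for all }J.$$

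Thus $\theta^mM^2\le1$. Together with $\theta\rho^2\le1$, this contradicts $\theta>\theta^\star$. ∎

### 3.3 Upper bounds on the disturbance tolerance

In this subsection the parameter stays at the frozen plant. Let $0<d\le1$, and put $\Lambda=1+\log(1/d)$ and $p=\tau+1$. The loop is *at rest with reserve $b$* at time $k$ if $k$ is an event, $z_k=0$ and $\beta_k=b$. Under (C1), the held input is then zero.

Since $D$ has full row rank, the disturbance can place $x_{k+1}$ at any prescribed point $\xi$. It can do so with

$$|\omega_k|\le C(|z_k|+|\xi|) \tag{12}$$

in two situations. The first is when the held input is zero. The second is when (C2) holds, $k$ is an event and $|z_k|\le r_0$. In both, the undisturbed successor has norm at most $C|z_k|$.

We *load* a lifted state by prescribing its $p$ blocks in turn, oldest first. When loading starts from zero, no intermediate state has a larger norm than the target.

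**Lemma 3.** Assume (C1), and fix $\bar s,\eta>0$. There is a constant $C$, depending also on $\bar s$ and $\eta$, such that the following holds when $T\ge C\Lambda$. Let $v\in\mathcal U$ be a unit vector, let $0<s\le\bar s$, and put

$$E=s^2\big((1-\theta)S(v)+\eta\big).$$

From rest with reserve $b\ge4\varepsilon E$, a disturbance bounded by $d$ brings the state silently to $sv$ in $h\le C\Lambda$ steps. The test (5) fails at every time before arrival, and the reserve on arrival is at least $\mu^hb-E$.

*Proof.* Load $s\mathcal A_+^{-n}v$ and then apply no disturbance for $n$ steps, so that $h=p+n$. The norm $\|\mathcal A_+^{-n}\|$ decays geometrically. Hence some $n\le C\Lambda$ makes the disturbances in (12) at most $d$ and also gives $p\|\Phi\|\|\mathcal A_+^{-n}\|^2\le\eta$.

During the silence, $e_k=-z_k$ and $q_k=(1-\theta)\|z_k\|_\Phi^2\ge0$. The values of $q_k$ before arrival sum to at most $E$, which gives the bound on the final reserve. Enlarge $C$ so that $h\le T/2$. By (7), at each time before arrival,

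$$\beta_k\ge b/2-E\ge(2\varepsilon-1)E\ge\varepsilon q_k.$$

So (5) fails at those times. ∎

A sufficiently large reserve lets the state drift beyond the reach of the saturated actuator.

**Lemma 4.** Assume (C1). There are constants $\bar b$ and $C$ with the following property. If $T\ge C\Lambda$ and the loop is at rest with reserve $b\ge\varepsilon\bar b$, then a disturbance bounded by $d$ makes the state unbounded, without any early transmission.

*Proof.* Let $\Pi$ be the spectral projector onto $\mathcal U$. Fix a unit vector $v\in\mathcal U$ and put

$$\bar r=1+\sqrt{n_u}\,u_{\rm sat}\|\Pi\mathcal B\|\sum_{j\ge1}\|\mathcal A_+^{-j}\|,\qquad \bar b=4\bar r^2\big((1-\theta)S(v)+1\big).$$

Lemma 3, with $s=\bar s=\bar r$ and $\eta=1$, brings the state to $\bar rv$. Restart the clock there and set $\omega=0$. For any subsequent inputs,

$$\mathcal A_+^{-k}\Pi z_k=\bar rv+\sum_{j<k}\mathcal A_+^{-j-1}\Pi\mathcal B\sigma(u_j).$$

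The right-hand side has norm at least one. Therefore $|\Pi z_k|\ge1/\|\mathcal A_+^{-k}\|\to\infty$. ∎

We can now prove the main limitation.

**Theorem 1.** Fix $\theta\in(0,1)$, a constant $\Phi\ge0$, and a controller satisfying (C1) and (C2). There are $C,c,T_0>0$ such that, for all $\mu$ and $\varepsilon$ with $T\ge T_0$:

(a) $d_{\rm adm}\le CT^{-1/2}$;

(b) if $\theta>\theta^\star$, then $d_{\rm adm}\le e^{-cT}$.

*Proof.* If $\Phi=0$, then (5) never holds, and any nonzero state loaded in $\mathcal U$ diverges in silence. So assume $\Phi\ne0$. Take $T\ge2$, which gives $\mu\ge1/2$.

*Step 1 (Initial reserve).* Transmit at every step. Choose $\zeta$ with $\|\zeta\|_\Phi^2=\|\Phi\||\zeta|^2$ and $|\zeta|=cd\le r_0$, and load it repeatedly. Then $|z_k|\le|\zeta|$ throughout, and $z_k=\zeta$ once every $p$ steps. For small $c$, the disturbances in (12) are at most $d$.

Every step deposits a nonnegative amount, and $\sum_{j\ge0}\mu^{pj}\ge\varepsilon T/p$. After enough repetitions, the reserve exceeds $\theta\|\zeta\|_\Phi^2\varepsilon T/(2p)$. Loading zero takes $p$ steps and retains at least the fraction $2^{-p}$ of it. The loop is then at rest with

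$$b\ge c\,\varepsilon Td^2>0. \tag{13}$$

*Step 2 (Proof of (a)).* With $c$ from (13), take $d=(\bar b/(cT))^{1/2}$. For large $T$ we have $d\le1$ and $\Lambda=O(\log T)$. Lemma 4 then applies, and the state diverges.

*Step 3 (Degenerate weights).* Suppose that $S(v)=0$ for some nonzero $v\in\mathcal U$. The span of $\{\mathcal A_+^{-j}v\}_{j\ge1}$ lies in $\ker\Phi$. It is invariant under $\mathcal A_+^{-1}$, and hence under $\mathcal A_+$. So $\Phi\mathcal A^jv=0$ for all $j\ge0$.

After Step 1, load a multiple of $v$ so small that (5) fails during loading and the disturbance is at most $d$. Then set $\omega=0$. The test never holds again, and the state diverges in silence. Thus $d_{\rm adm}=0$, and we may assume that $S$ is positive definite.

*Step 4 (Growth of the reserve).* Let $\theta>\theta^\star$, take $J$ and $v$ from Lemma 2, and define

$$g=\theta G_J(v)-(1-\theta)S(v)>0,\qquad E_0=(1-\theta)S(v)+\frac g4,\qquad\kappa=\min\Big\{\frac{r_0^2}{\bar b},\frac1{4E_0}\Big\}.$$

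Suppose that the loop is at rest with $0<b<\varepsilon\bar b$. Put $s^2=\kappa b/\varepsilon$, so that $s\le r_0$ and $4\varepsilon s^2E_0\le b$. Run the following cycle.

1. Reach $sv$ silently by Lemma 3, with $\bar s=r_0$ and $\eta=g/4$.
2. From the arrival time on, transmit at every step. Apply no disturbance for $n'\ge J$ steps.
3. Load zero, still transmitting at every step.

By (C2), some $n'\le C\Lambda$ makes the state after the second stage small enough for (12) to apply with $|\omega_k|\le d$. The norm of the state does not increase in the third stage. The cycle is therefore admissible, ends at rest, and has length $\ell\le C\Lambda$.

The saturated inputs in the second stage are among those allowed in the definition of $G_J$. That stage therefore deposits at least $\theta s^2G_J(v)$, and the final reserve satisfies

$$b'\ge\mu^\ell b-s^2E_0+\mu^\ell\theta s^2G_J(v).$$

Using (7),

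$$b'-b\ge\frac b\varepsilon\left[\frac{3\kappa g}4-\frac\ell T\big(1+\kappa\theta G_J(v)\big)\right].$$

Hence there is a constant $C_1$ such that $T\ge C_1\Lambda$ implies

$$b'\ge\Big(1+\frac{\kappa g}{2\varepsilon}\Big)b.$$

Enlarge $C_1$ to cover the requirements of Lemmas 3 and 4. Starting from (13), finitely many cycles raise the reserve to at least $\varepsilon\bar b$. Lemma 4 then makes the state diverge. The condition $T\ge C_1\Lambda$ holds for $d=e^{-T/(2C_1)}$ and $T\ge2C_1$, which proves (b). ∎

**Remark 2.** The static ETM has no such limit. Let $\mathcal D$ be a single point with $(\mathcal A,\mathcal B)$ controllable. Choose $F$ so that $\mathcal A+\mathcal BF$ is nilpotent, and choose $\Phi>0$ so that its induced $\Phi$-norm is at most $1/4$. For any $\theta<1$, static silence implies

$$\tfrac12\|\hat z\|_\Phi\le\|z\|_\Phi\le\|\hat z\|_\Phi/(1-\sqrt\theta).$$

Without saturation, the successor of an event has $\Phi$-norm at most $\|\hat z\|_\Phi/4+Cd$. If $\|\hat z\|_\Phi>4Cd$, the norm drops by more than half and another event is forced. Otherwise all states up to and including the next event are $O(d)$. The state thus remains $O(d)$, and saturation never occurs for small $d$. The tolerance is positive for every $\theta<1$.

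### 3.4 Executions without early transmissions

The proof of Theorem 1 transmits early. For two classes of plants, the test (5) itself supplies all the events that are needed.

**Theorem 2.** Let the plant be delay-free, and let $\Phi>0$ be constant.

(a) Suppose that $\mathcal D$ contains $[0,0]$ as well as the frozen plant $[A,B]$, and that $\theta>\rho^{-2}$. There are $c,T_0>0$ such that every controller satisfying (C1) has $d_{\rm ex}\le e^{-cT}$ for $T\ge T_0$.

(b) Consider the scalar plant $x_{k+1}=ax_k+\sigma(u_k)+\omega_k$ with $a>1$. Suppose that $\chi:=\theta-4/(a^2-1)>0$. Then every controller satisfies, for all allowed $\mu$ and $\varepsilon$,

$$d_{\rm ex}\le\frac{4a\,u_{\rm sat}}{a-1}\,a^{-\chi T/5}. \tag{14}$$

*Proof of (a).* Let $Aw=\lambda w$ with $w\neq0$ and $|\lambda|=\rho$. Rescale $w$ so that $\max_\phi\|\operatorname{Re}(e^{i\phi}w)\|_\Phi=1$, with the maximum attained at $\phi=0$. The vectors $v_j=\operatorname{Re}(\lambda^{-j}w)$ satisfy

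$$Av_j=v_{j-1},\qquad\|v_0\|_\Phi=1,\qquad\|v_j\|_\Phi\le\rho^{-j}.$$

Put $E_1=(1-\theta)/(\rho^2-1)$. The assumption $\theta\rho^2>1$ is equivalent to $E_1<\theta$.

*Step 1 (Initial reserve).* Use $\omega_0$ to produce a small $x_1\ne0$. Since $\beta_1=0$, time $1$ is an event. Apply the plant $[0,0]$ with no disturbance, so that $x_2=0$. Then $\beta_2=\theta\|x_1\|_\Phi^2<\varepsilon\|x_1\|_\Phi^2$, so time $2$ is an event. The loop is at rest with a positive reserve.

*Step 2 (An exact cycle).* Start from rest with $0<b<\varepsilon\bar b$, and call this time $0$. Use $\omega_0$ to set $x_1=sv_n$, and then run $[A,B]$ without disturbance. If the times $1,\dots,n$ are silent, then $x_{n+1}=sv_0$ and

$$\beta_{n+1}=\mu^{n+1}b-s^2E',\qquad E'=(1-\theta)\sum_{j=1}^n\mu^{j-1}\|v_j\|_\Phi^2\le E_1.$$

Choose

$$s^2=\frac{\rho^2\mu^{n+1}b}{\varepsilon(1-\theta)+\rho^2E'},\qquad\text{so that}\qquad\varepsilon(1-\theta)s^2=\rho^2\beta_{n+1}>0.$$

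The reserve is nonincreasing during the silence. Hence, for $1\le k\le n$,

$$\varepsilon(1-\theta)\|x_k\|_\Phi^2\le\rho^{-2}\varepsilon(1-\theta)s^2=\beta_{n+1}\le\beta_k.$$

The exact rule is therefore silent at these times, and it fires at time $n+1$. Since $s^2\le\rho^2\bar b/(1-\theta)$, some $n\le C\Lambda$ gives $|\omega_0|\le d$.

Now apply $[0,0]$ for one step. Then $x_{n+2}=0$ and

$$b':=\beta_{n+2}=\mu\beta_{n+1}+\theta s^2<\varepsilon s^2.$$

The rule fires again, and the loop is at rest with $b'\ge\mu^{n+2}b+(\theta-E_1)s^2$.

*Step 3 (Divergence).* For $T\ge C\Lambda$, (7) gives $s^2\ge cb/\varepsilon$. After enlarging $C$, it also gives $b'\ge(1+c/\varepsilon)b$. Repeat the cycle until Lemma 4 applies, and choose $d$ as at the end of the proof of Theorem 1. None of the constants depends on the controller. ∎

*Proof of (b).* Rescaling $\Phi$ only rescales the reserve, so take $\Phi=1$. A constant disturbance larger than $u_{\rm sat}$ causes divergence. It therefore suffices to bound a tolerated level $0<d\le u_{\rm sat}$. Every bounded trajectory then satisfies $|x_k|\le\bar r:=2u_{\rm sat}/(a-1)$, because $|x_{k+1}|-\bar r\ge a(|x_k|-\bar r)$.

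Let $\xi_t$ and $b_t$ be the state and the reserve at the $t$-th event time $k_t$. Until the next event, apply a constant disturbance $\omega=\pm d$. Choose its sign so that $\Delta=(a-1)\xi_t+\sigma(u_{k_t})+\omega$ satisfies $|\Delta|\ge d$. Up to and including the next event,

$$x_{k_t+j}-\xi_t=\Delta(1+a+\dots+a^{j-1}).$$

The next event must therefore occur within $\ell=1+\log_a(2\bar r/d)$ steps.

Each of these differences is at least $a$ times the previous one in modulus. The squared errors at the silent times thus sum to at most

$$\frac{(\xi_{t+1}-\xi_t)^2}{a^2-1}\le\frac{2(\xi_t^2+\xi_{t+1}^2)}{a^2-1}.$$

By (4) and (7),

$$b_{t+1}-b_t\ge\theta\xi_t^2-\frac{2(\xi_t^2+\xi_{t+1}^2)}{a^2-1}-\frac\ell T\Big(\frac{b_t}\varepsilon+\xi_t^2\Big).$$

We have $b_0=0$, and exactness gives $b_t/\varepsilon\le2(\xi_{t-1}^2+\xi_t^2)$ for $t\ge1$. Summing over $t<n$ yields

$$4\varepsilon\bar r^2\ge b_n\ge\Big(\chi-\frac{5\ell}T\Big)\sum_{t<n}\xi_t^2-\frac{2\bar r^2}{a^2-1}.$$

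The sum diverges, since $|\xi_{t+1}-\xi_t|\ge d$. Hence $\ell\ge\chi T/5$, which rearranges to (14). ∎

### 3.5 A design that reaches the limit

The design uses the following rank condition.

**(R)** Every real $\mathcal A^\top$-invariant subspace $\mathcal V$ on which all eigenvalues have modulus greater than one satisfies $\dim\mathcal B^\top\mathcal V=\min\{\dim\mathcal V,m\}$.

By the Hautus test, (R) holds for every stabilizable single-input plant, with any delays. It holds for delay-free plants with $\operatorname{rank}B=n_x$. For a delay-free plant with simple unstable eigenvalues, it holds for almost every $B$, since there are finitely many subspaces to check.

For $P>0$, define the modified Riccati map of [14] by

$$z^\top\mathcal R(P)z=\theta\|\mathcal Az\|_P^2+(1-\theta)\min_u\|\mathcal Az+\mathcal Bu\|_P^2. \tag{15}$$

The next lemma is an auxiliary tool. Its single-input and fully actuated cases are classical; see [9, 10, 14]. The proof uses a standard perturbation from nonlinear Perron–Frobenius theory.

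**Lemma 5.** Let $(\mathcal A,\mathcal B)$ be stabilizable. Suppose either that (R) holds and $\theta<\theta^\star$, or that $\theta<M^{-2}$. Then some $P>0$ satisfies $\mathcal R(P)\le P-2I$.

*Proof.* Let $\mathcal V\ne0$ be $\mathcal A^\top$-invariant. Put $j=\dim\mathcal B^\top\mathcal V$ and $\Delta=|\det(\mathcal A^\top|_{\mathcal V})|\le M$. We first show that

$$\theta^j\Delta^2<1. \tag{16}$$

If $j=0$, stabilizability gives $\Delta<1$. If $j\ge1$ and $\theta<M^{-2}$, then (16) is immediate. Now assume (R) and $\theta<\theta^\star$. For $j=m$, use $\theta^mM^2<1$. For $1\le j<m$, the unstable part of $\mathcal V$ has dimension at most $j$ by (R). Then $\Delta\le\rho^j$, and (16) follows from $\theta\rho^2<1$.

For $\eta>0$, consider the continuous map

$$P\mapsto\frac{\mathcal R(P)+\eta I}{\operatorname{tr}(\mathcal R(P)+\eta I)}.$$

It preserves the nonempty compact convex set of symmetric $P$ with $\operatorname{tr}P=1$ and $P\ge\eta I/(\|\mathcal A\|^2+N\eta)$. By Brouwer's theorem, $\mathcal R(P_\eta)+\eta I=r_\eta P_\eta$ for some $P_\eta$ in this set and some $r_\eta>0$. If $r_\eta\le1$ for some $\eta$, then $P=2P_\eta/\eta$ proves the lemma.

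Otherwise, take a limit point of $P_\eta$ as $\eta\to0$. It has trace one, so it can be written as $H^\top H$ with $H\ne0$ of full row rank. Passing to the limit for fixed $z$ and $u$ gives

$$|Hz|^2\le\theta|H\mathcal Az|^2+(1-\theta)|H\mathcal Az+H\mathcal Bu|^2.$$

Taking $u=0$ shows that $\ker H\mathcal A\subseteq\ker H$. Since $\operatorname{rank}H\mathcal A\le\operatorname{rank}H$, the two kernels coincide. Hence $H\mathcal A=\bar AH$ for a square matrix $\bar A$.

Let $\Gamma$ be the orthogonal projector onto the range of $H\mathcal B$. Minimizing over $u$ gives $I\le\bar A^\top(I-(1-\theta)\Gamma)\bar A$, and so

$$1\le\theta^{\operatorname{rank}H\mathcal B}(\det\bar A)^2.$$

This contradicts (16) for $\mathcal V=\operatorname{range}H^\top$. ∎

With $P$ from Lemma 5, use the ZOH feedback $u_k=F\hat z_k$ and the triggering matrix $\Phi$ given by

$$F=-(\mathcal B^\top P\mathcal B)^+\mathcal B^\top P\mathcal A,\qquad\Phi=I+\Phi_0,\qquad\Phi_0=F^\top\mathcal B^\top P\mathcal BF. \tag{17}$$

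**Theorem 3.** Assume the hypotheses of Lemma 5. Let $\mathcal D$ be the frozen plant alone or, in the delay-free case, the segment $\mathrm{Co}\{[0,0],[A,B]\}$. Then there is $c>0$ such that the design (17) satisfies

$$d_{\rm ex}\ge d_{\rm adm}\ge c\,(1+T)^{-1/2}$$

for all $0<\mu<1$ and $\varepsilon\ge1/\mu$.

*Proof.* *Step 1 (Dissipation).* Put $K=\mathcal A+\mathcal BF$. Then $\mathcal B^\top PK=0$, and hence $\mathcal R(P)=K^\top PK+\theta\Phi_0$. Let $w=Kz+\mathcal BFe$ and $q=\|e\|_\Phi^2-\theta\|z\|_\Phi^2$. Then

$$\begin{aligned}\|w\|_P^2&=\|Kz\|_P^2+\|e\|_{\Phi_0}^2\\&=z^\top\mathcal R(P)z+q-|e|^2+\theta|z|^2\\&\le\|z\|_P^2-|z|^2-|e|^2+q.\end{aligned}$$

While the input is unsaturated, $z_{k+1}=\alpha_kw_k+\mathcal E\omega_k$ with $\alpha_k\in[0,1]$. Put $V_k=\|z_k\|_P^2$ and $\nu=1/(2\|P\|)$. The cross term in $V_{k+1}$ is at most $C(|z_k|+|e_k|)|\omega_k|$. Young's inequality therefore gives a constant $\varphi$ such that

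$$V_{k+1}\le(1-\nu)V_k+q_k+\varphi d^2. \tag{18}$$

*Step 2 (Bounds on the reserve and the state).* Following [3], add (4) to (18). With $\delta=\min\{\nu,1-\mu\}$,

$$V_{k+1}+\beta_{k+1}\le(1-\delta)(V_k+\beta_k)+\varphi d^2.$$

From zero initial conditions, $\beta_k\le\varphi d^2/\delta$. By (6),

$$q_k\le\frac{\varphi d^2}{\varepsilon\delta}\le\varphi d^2(\nu^{-1}+T).$$

Substituting this into (18) and using $P\ge I$ gives $|z_k|^2\le V_k\le Cd^2(1+T)$.

*Step 3 (Saturation).* These bounds hold up to time $k$ if no earlier input was saturated. The held state $\hat z_k$ is one of $z_0,\dots,z_k$. So for $d\le c(1+T)^{-1/2}$, with $c$ small, we have $|F\hat z_k|\le u_{\rm sat}$. By induction, saturation never occurs and the state stays bounded. ∎

The design satisfies (C1) and (C2), since $K^\top PK\le\mathcal R(P)<P$. Combining the three theorems gives two sharp statements.

**Corollary 1.**

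(a) Consider a stabilizable time-invariant plant that satisfies (R). For $\theta<\theta^\star$, the design (17) has $d_{\rm adm}$ of order $T^{-1/2}$ as $T\to\infty$. No constant $\Phi$ and controller satisfying (C1) and (C2) achieve a better order. For $\theta>\theta^\star$, each such pair has $d_{\rm adm}\le e^{-cT}$ for large $T$.

(b) Consider a delay-free plant with $\mathcal D=\mathrm{Co}\{[0,0],[A,B]\}$ and $\operatorname{rank}B=n_x$, so that $\theta^\star=\rho^{-2}$. For $\theta<\theta^\star$, the design (17) has $d_{\rm ex}\ge c(1+T)^{-1/2}$. For $\theta>\theta^\star$, every constant $\Phi>0$ and every controller satisfying (C1) have $d_{\rm ex}\le e^{-cT}$ for large $T$.

**Remark 3.** The following cases are not settled here.

- The boundary case $\theta=\theta^\star$ is not treated. Without (R), the range from $M^{-2}$ to $\theta^\star$ also remains open.
- For a general polytope, Theorem 1 applies at every unstable frozen point, but we give no matching design.
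- For exact executions of time-invariant plants, the critical threshold is not determined.
- Theorems 1 and 2 allow the input to be optimized online, but not $\Phi$. For the online co-design of [1], the applicable restriction is Lemma 1.
- The design (17) feeds back the sampled history. Feedback of $x_k$ alone may reach only a smaller threshold.

## 4 Examples

We first consider the single-input plant

$$x_{k+1}=x_k+x_{k-\tau}+\sigma(u_k)+\omega_k. \tag{19}$$

Since $A+\tilde A_1=2$, Lemma 1 shows that the LMI of [1] is infeasible for every $\theta$ and every $\tau$. The lifted pair is controllable, so Corollary 1(a) gives the critical threshold $\theta^\star=M^{-2}$. Here $M$ is the Mahler measure of $\lambda^\tau(\lambda-1)-1$.

Boyd's limit theorem [15] states that the Mahler measure of $f(\lambda,\lambda^\tau)$ tends to that of the two-variable polynomial $f$ as $\tau\to\infty$. Together with Jensen's formula, it gives

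$$\log M\to\frac1{2\pi}\int_0^{2\pi}\log\max\{1,|e^{it}-1|\}\,dt=0.3230\ldots,$$

the constant evaluated by Smyth [16]. Thus $\theta^\star\to0.524\ldots$, although $\rho\to1$. With a long delay, the threshold is limited by many weakly unstable modes acting together.

**Table 1.** Thresholds accepted by the LMI of [1] and the critical threshold.

| Plant | Restriction on the LMI of [1] | $\theta^\star$ |
|---|---|---|
| Scalar, $a=1.5$ | $\theta<0.25$ | $0.444$ |
| Scalar, $a=1.9$ | $\theta<0.01$ | $0.277$ |
| (19), $\tau=1$ | infeasible | $0.382$ |
| (19), $\tau=2$ | infeasible | $0.466$ |
| (19), $\tau\to\infty$ | infeasible | $0.524$ |

Finally, take the scalar plant of Theorem 2(b) with $a=10$ and $\theta=0.1$. Under the static ETM with $u=-10\hat x$, the unsaturated loop is $x_{k+1}=-10e_k+\omega_k$. A silence can begin only if $|\hat x|\le(1+\sqrt\theta)d$. During it,

$$|e_k|\le\frac{\sqrt\theta\,(1+\sqrt\theta)}{1-\sqrt\theta}\,d<0.61\,d.$$

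Hence $|x_k|\le7.1d$ at all times, and the static loop tolerates $d=u_{\rm sat}/71$.

Now use the adaptive ETM with the same $\theta$, $\varepsilon=1.12$ and $\mu=0.999$, so that $T\approx893$. By (14), for every controller and every constant $\Phi>0$, a disturbance of amplitude $2\times10^{-10}\,u_{\rm sat}$ makes the state diverge. No early transmission is involved.

## References

[1] A. Zhong, W. Lu, L. Zhang, Z. Bao, Adaptive event-triggered MPC for linear parameter-varying systems with state delays, actuator saturation and disturbances, arXiv:2509.07384 (2025).

[2] P. Tabuada, Event-triggered real-time scheduling of stabilizing control tasks, IEEE Trans. Autom. Control 52 (2007) 1680–1685.

[3] A. Girard, Dynamic triggering mechanisms for event-triggered control, IEEE Trans. Autom. Control 60 (2015) 1992–1997.

[4] S. Hu, D. Yue, X. Yin, X. Xie, Y. Ma, Adaptive event-triggered control for nonlinear discrete-time systems, Int. J. Robust Nonlinear Control 26 (2016) 4104–4125.

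[5] Z. Yang, X. Lyu, D. Shi, L. Shi, Data-driven co-design of event-triggered and sparse control for resource-aware networked control systems, arXiv:2605.17816 (2026).

[6] R. Luo, P. H. S. Coutinho, V. H. P. Rodrigues, T. R. Oliveira, M. Krstic, Towards co-designed event-triggered extremum seeking, arXiv:2608.10246 (2026).

[7] S. Zhang, Z. Li, Robust event-based control: Bridge time-domain triggering and frequency-domain uncertainties, arXiv:2203.02342 (2022).

[8] W. P. M. H. Heemels, M. C. F. Donkers, A. R. Teel, Periodic event-triggered control for linear systems, IEEE Trans. Autom. Control 58 (2013) 847–861.

[9] N. Elia, S. K. Mitter, Stabilization of linear systems with limited information, IEEE Trans. Autom. Control 46 (2001) 1384–1400.

[10] M. Fu, L. Xie, The sector bound approach to quantized feedback control, IEEE Trans. Autom. Control 50 (2005) 1698–1711.

[11] L. Qiu, G. Gu, W. Chen, Stabilization of networked multi-input systems with channel resource allocation, IEEE Trans. Autom. Control 58 (2013) 554–568.

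[12] M. J. Khojasteh, P. Tallapragada, J. Cortés, M. Franceschetti, The value of timing information in event-triggered control, arXiv:1609.09594.

[13] K. Glover, Robust stabilization of linear multivariable systems: Relations to approximation, Int. J. Control 43 (1986) 741–766.

[14] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, S. S. Sastry, Kalman filtering with intermittent observations, IEEE Trans. Autom. Control 49 (2004) 1453–1464.

[15] D. W. Boyd, Speculations concerning the range of Mahler's measure, Canad. Math. Bull. 24 (1981) 453–469.

[16] C. J. Smyth, On measures of polynomials in several variables, Bull. Austral. Math. Soc. 23 (1981) 49–63.
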